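# On the size of reformulations which turn sharp local minimizers into strong Karush-Kuhn-Tucker points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint qualification can often be enforced by reformulating an optimization problem in additional variables. This may, however, create spurious Karush-Kuhn-Tucker (KKT) points and destroy sharpness. We call a continuously differentiable reformulation exact if, for every objective function, its KKT points correspond to the stationary points and its strong KKT points to the sharp local minimizers of the original problem. For closed semialgebraic feasible sets in $\mathbb R^n$ we determine the least number of inequality constraints of an exact reformulation, up to a factor of order $n$ and an additive term of order $n^2$. It is the largest extension complexity of a regular normal cone of the set.

For linear programs with a cardinality bound $\kappa\le n/2$ and $r\le n$ linear constraints besides variable bounds, we show that the worst-case number is $n^{\Theta(\min\{\kappa,r\})}$, provided that $\min\{\kappa,r\}$ lies between an absolute constant and $n^{1/50}$. On the worst-case instances, every reformulation which satisfies the Guignard constraint qualification and is smaller than our lower bound has spurious KKT points. The lower bounds need no complexity theoretic assumption and allow arbitrarily many auxiliary variables and nonlinear equations.

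**KEYWORDS**
Sharp local minimizer, strong Karush-Kuhn-Tucker point, Guignard constraint qualification, extension complexity, cardinality constraint

**AMS CLASSIFICATION**
90C30, 90C46, 90C33, 90C60, 14P10

## 1. Introduction

This paper deals with optimization problems
$$P:\quad \min_x\ f(x)\quad\text{s.t.}\quad x\in X,$$
where $f\in C^1(\mathbb R^n,\mathbb R)$ and $X\subseteq\mathbb R^n$ is nonempty and closed, and with lifted problems
$$RP:\quad \min_{x,y}\ f(x)\quad\text{s.t.}\quad g(x,y)\le0,\ h(x,y)=0,$$
where $g\in C^1(\mathbb R^{n+m},\mathbb R^p)$ and $h\in C^1(\mathbb R^{n+m},\mathbb R^q)$ do not depend on $f$. We call $(g,h)$ a *reformulation* of $X$ if the projection $\pi(x,y)=x$ maps the feasible set $Z$ of $RP$ onto $X$. Its *size* is the number $p$ of inequalities. The numbers $m$ and $q$ are unrestricted.

A point $\bar x\in X$ is a *sharp local minimizer* of $P$ if $f(x)\ge f(\bar x)+\theta\|x-\bar x\|$ holds for some $\theta>0$ and all $x\in X$ near $\bar x$. Following Stein and Volk [1], a KKT point is called *strong* if the gradients of the active constraints span the whole space and the multipliers of all active inequalities can be chosen positive. They relate the two notions through the Guignard constraint qualification (GCQ). Their application is the cardinality-constrained linear program
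$$CCLP:\quad \min_x\ c^\intercal x\quad\text{s.t.}\quad Ax\le\alpha,\ Bx=\beta,\ \ell\le x\le u,\ \|x\|_0\le\kappa,$$
where $\|x\|_0$ counts the nonzero entries of $x$, $1\le\kappa<n$, and the bounds $\ell,u$ may be infinite. The reformulation $RCCLP$ from [2] replaces the last constraint by
$$\mathbf 1^\intercal y\ge n-\kappa,\qquad 0\le y\le\mathbf 1,\qquad x_iy_i=0,\ i=1,\dots,n,$$
with the all-ones vector $\mathbf 1$. It satisfies the GCQ everywhere.

**Theorem 1.1** ([1, Th. 3.4, Th. 5.6])**.** *At a feasible point which satisfies the GCQ, sharp local minimality is equivalent to the strong KKT property. The strict local minimizers of $RCCLP$ are precisely its strong KKT points.*

As pointed out in [1], one would rather characterize the strict local minimizers of $CCLP$ itself. This works where the cardinality constraint is active [1, Cor. 5.8], but not in general.

**Example 1.2.** *Let $X=\{x\in\mathbb R^2\mid x\ge0,\ \|x\|_0\le1\}$ and $\bar x=0$. For $c=(-1,1)^\intercal$ the point $(\bar x,\bar y)$ with $\bar y=(1,0)^\intercal$ is a local minimizer and a KKT point of $RCCLP$, although $\bar x$ is not a local minimizer of $CCLP$. For $c=(1,1)^\intercal$ the point $\bar x$ is a sharp minimizer, but no point above it is a strong KKT point, because none of them is a strict local minimizer. The description $x\ge0$, $x_1x_2=0$ of $X$ has neither defect.*

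One may hope that these defects are peculiar to $RCCLP$ and disappear in a better reformulation of comparable size. We show that they do not, and we identify the quantity which is responsible.

Our first result concerns general feasible sets. Call a reformulation exact if, for all $f$, its KKT points are the points above stationary points of $P$ and its strong KKT points are those above sharp local minimizers. Let $\xi(X)$ be the supremum of the extension complexities of the regular normal cones of $X$. For closed semialgebraic $X$ we prove
$$\xi(X)\ \le\ \text{least size of an exact reformulation}\ \le\ (n+1)\,(4\xi(X)+n+1).\tag{1}$$

Our second result evaluates this quantity for $CCLP$. Let $A$ and $B$ have $r\le n$ rows in total, let $\kappa\le n/2$, and let $\min\{\kappa,r\}$ lie between an absolute constant and $n^{1/50}$. Then the worst-case size is $n^{\Theta(\min\{\kappa,r\})}$. For unrestricted $\kappa$ and $r$, size $2^{\Omega(n/\log n)}$ can be necessary.

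Extension complexity goes back to Yannakakis [3] and yields unconditional lower bounds for linear formulations of polytopes [4]. By (1) it also governs nonlinear, nonconvex reformulations. The closest earlier result known to us is [5, Th. 2.4], by which a parametrization of $X$ by a manifold can be free of spurious critical points only if the tangent cones of $X$ are linear spaces. Inequality constraints overcome this obstruction, and (1) tells how many are needed. Hardness results for checking local minimality, such as [6], do not bound this number, since $g$ and $h$ need not be efficiently computable.

For stable sets of bounded cardinality, linear formulations whose size is a polynomial of degree independent of the cardinality were ruled out in [7]. We obtain an exponent linear in $\kappa$, with only $O(\kappa)$ linear equations, by the lifting method of [8,9]. That method is not ours. We include a proof of the case we need, using a partition argument from [10] and a linear functional from [11].

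Section 2 introduces exact reformulations and proves the lower bound in (1), and Section 3 proves the upper bound. Section 4 provides cones of large extension complexity, which Section 5 applies to cardinality constraints. Section 6 discusses limitations.

## 2. Exact reformulations and extension complexity

Let $T(X,x)$ be the Bouligand tangent cone, and let $^\circ$ denote the polar of a cone. We put
$$\widehat N(X,x)=T^\circ(X,x),\qquad C(X,x)=\widehat N^\circ(X,x)=\operatorname{cl}\operatorname{conv}T(X,x).$$
The point $x\in X$ is *stationary* for $P$ if $-\nabla f(x)$ lies in the regular normal cone $\widehat N(X,x)$. Every local minimizer is stationary. The linearization cone of $RP$ at $z\in Z$ is
$$L(z)=\{(d,w)\mid \nabla g_i(z)^\intercal(d,w)\le0\text{ for all $i$ with }g_i(z)=0,\ \nabla h(z)^\intercal(d,w)=0\}.$$

**Definition 2.1.** *A reformulation of $X$ is* exact *if the following statements hold for all $f\in C^1(\mathbb R^n,\mathbb R)$ and all $z=(x,y)\in Z$:*

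*a) $z$ is a KKT point of $RP$ if and only if $x$ is stationary for $P$.*

*b) $z$ is a strong KKT point of $RP$ if and only if $x$ is a sharp local minimizer of $P$.*

The *extension complexity* $\operatorname{xc}(C)$ of a closed convex cone $C\subseteq\mathbb R^n$ is the least $p$ for which some linear subspace $\Lambda\subseteq\mathbb R^n\times\mathbb R^p$ satisfies
$$C=\{d\mid \exists\,w\ge0:\ (d,w)\in\Lambda\}.\tag{2}$$
It is infinite if $C$ is not polyhedral. Slack variables show that $\operatorname{xc}(C)$ is the least number of inequalities in a homogeneous system of linear inequalities and equations whose solution set projects onto $C$. In particular, $\operatorname{xc}(C_1+C_2)\le\operatorname{xc}(C_1)+\operatorname{xc}(C_2)$ holds for polyhedral cones. We define
$$\xi(X)=\sup_{x\in X}\ \operatorname{xc}(\widehat N(X,x)).$$

The next facts are standard, and part b is due to Yannakakis [3].

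**Lemma 2.2.** *Let (2) hold with $p=\operatorname{xc}(C)$.*

*a) We have $\operatorname{xc}(C^\circ)=p$.*

*b) There are maps $w:C\to\mathbb R^p_\ge$ and $\lambda:C^\circ\to\mathbb R^p_\ge$ with $-v^\intercal d=\lambda(v)^\intercal w(d)$ for all $d\in C$, $v\in C^\circ$.*

*c) The conditions $(0,w)\in\Lambda$ and $w\ge0$ imply $w=0$.*

**Proof.** By the Farkas lemma, $v\in C^\circ$ holds if and only if $(v,\lambda)\in\Lambda^\perp$ for some $\lambda\ge0$. This proves b and, since $C^{\circ\circ}=C$, also a.

Suppose that $(0,\bar w)\in\Lambda$, $\bar w\ge0$ and $\bar w_i>0$. Then the inequality $w_i\ge0$ in (2) can be omitted, because it can be restored by adding a multiple of $\bar w$. This contradicts the minimality of $p$. $\square$

**Lemma 2.3** ([1, Lem. 2.4, Lem. 3.3])**.** *A point $x\in X$ is a sharp local minimizer of $P$ if and only if $-\nabla f(x)\in\operatorname{int}\widehat N(X,x)$. A point $z=(x,y)\in Z$ is a strong KKT point of $RP$ if and only if $\nabla f(x)^\intercal d>0$ for all $(d,w)\in L(z)\setminus\{0\}$.*

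With $z\in Z$ we associate the cone
$$K(z)=\{v\in\mathbb R^n\mid (v,0)\in L^\circ(z)\}=(\pi L(z))^\circ.$$
A vector $(0,w)$ with $w\ne0$ will be called *vertical*.

**Lemma 2.4.** *Let $z=(x,y)\in Z$.*

*a) The point $z$ is a KKT point if and only if $-\nabla f(x)\in K(z)$.*

*b) It is a strong KKT point if and only if $-\nabla f(x)\in\operatorname{int}K(z)$ and $L(z)$ contains no vertical vector.*

*c) We have $\operatorname{xc}(K(z))\le p$.*

**Proof.** Part a is the Farkas lemma. Since $\pi L(z)$ is closed, $\operatorname{int}K(z)$ consists of the $v$ with $v^\intercal d<0$ for all $d\in\pi L(z)\setminus\{0\}$ [12, Ex. 6.22]. Hence b follows from Lemma 2.3. The cone $L(z)$ is described by at most $p$ inequalities, so Lemma 2.2a gives c. $\square$

We say that the *projected GCQ* holds at $z=(x,y)\in Z$ if
$$\widehat N(X,x)\subseteq K(z).\tag{3}$$
The inclusion $\pi T(Z,z)\subseteq T(X,x)$ yields $\widehat N(X,x)\times\{0\}\subseteq\widehat N(Z,z)$. Thus (3) follows from the GCQ $\widehat N(Z,z)\subseteq L^\circ(z)$. By [12, Th. 6.11], condition (3) says precisely that $z$ is a KKT point whenever $x$ is a local minimizer of $P$. It is therefore the weakest constraint qualification for reformulations in the sense of Gould and Tolle [13].

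**Theorem 2.5.** *Consider a reformulation of $X$ of size $p<\operatorname{xc}(\widehat N(X,\bar x))$ and a point $\bar z=(\bar x,\bar y)\in Z$ which satisfies the projected GCQ. Then there is some $c$ such that, for $f(x)=c^\intercal x$, the point $\bar z$ is a KKT point of $RP$ while $\bar x$ is not stationary for $P$. Moreover:*

*a) If $\operatorname{int}\widehat N(X,\bar x)\neq\emptyset$, the set of such $c$ has nonempty interior.*

*b) If $\bar z$ is a strong KKT point for some objective function, then $c$ can be chosen such that $\bar z$ is a strong KKT point.*

*c) If $Z$ is a finite union of polyhedra, then $\bar z$ is a local minimizer of $RP$ for each such $c$.*

**Proof.** By Lemma 2.4c the inclusion (3) is strict, and every $c$ with $-c\in K(\bar z)\setminus\widehat N(X,\bar x)$ has the asserted property.

In the cases a and b the convex cone $K(\bar z)$ has nonempty interior and is thus the closure of its interior. Since $\widehat N(X,\bar x)$ is closed, the open set $\operatorname{int}K(\bar z)\setminus\widehat N(X,\bar x)$ is nonempty. This proves a and, by Lemma 2.4b, also b.

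In case c the set $Z$ coincides near $\bar z$ with $\bar z+T(Z,\bar z)\subseteq\bar z+L(\bar z)$, and $c^\intercal d\ge0$ holds on $L(\bar z)$. $\square$

An exact reformulation satisfies $K(z)=\widehat N(X,x)$ on all of $Z$. Its size is therefore at least $\xi(X)$.

**Example 2.6.** *In Example 1.2 we have $\widehat N(X,\bar x)=\{v\mid v\le0\}$, whereas $RCCLP$ yields $K(\bar x,\bar y)=\{v\mid v_2\le0\}$. The spurious KKT point arises because $-c=(1,-1)^\intercal$ lies in the difference of these cones.*

## 3. The least size of an exact reformulation

The lower bound only involves one point of $X$ at a time. For a converse, the linear descriptions of infinitely many cones must be combined into finitely many $C^1$ constraints. These cones need not depend continuously on the point, and $X$ need not lie in $x+C(X,x)$, even locally.

Throughout this section $X$ is nonempty, closed and semialgebraic. We use semialgebraic choice, stratifications, tubular neighborhoods and $C^1$ cutoff functions [14,15], as well as the following two facts.

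- Every closed semialgebraic set is the zero set of a nonnegative semialgebraic $C^1$ function [15, Th. C.11]. The gradient of such a function vanishes on the set.
- Let $\omega$ be continuous and semialgebraic on $\mathbb R^n$, and let $\varphi$ be continuous and semialgebraic on $\{\omega\neq0\}$. Then $\omega^\nu\varphi$, extended by zero, is continuous for all large $\nu\in\mathbb N$ [14, Prop. 2.6.4].

**Lemma 3.1.** *There are a rational $\varepsilon>0$ and a semialgebraic function $\rho:X\to(0,1)$ with*
$$\operatorname{dist}(x-a,C(X,a))\le\|x-a\|^{1+2\varepsilon}\quad\text{for all }a,x\in X\text{ with }\|x-a\|<\rho(a).$$

**Proof.** Let $\delta(a,t)$ be the supremum of $\operatorname{dist}(x-a,C(X,a))/\|x-a\|$ over the $x\in X$ with $0<\|x-a\|\le t$, and put $\delta(a,t)=0$ if there is no such $x$. The definition of the tangent cone implies $\delta(a,t)\to0$ for $t\searrow0$.

The function $\delta$ is semialgebraic. Hence each $\delta(a,\cdot)$ satisfies a nontrivial polynomial equation whose degree is bounded by some $D$ independent of $a$. Its Puiseux expansion gives $\delta(a,t)=O(t^{1/D})$. For $2\varepsilon<1/D$ we obtain $\delta(a,t)\le t^{2\varepsilon}$ for all $t$ below a threshold $\rho(a)$, which can be chosen semialgebraically. $\square$

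**Lemma 3.2.** *Let $\xi=\xi(X)<\infty$. Then there are closed semialgebraic sets $\emptyset=X_{-1}\subseteq X_0\subseteq\dots\subseteq X_n=X$ such that each $S_j=X_j\setminus X_{j-1}$ is empty or a $j$-dimensional smooth manifold. Moreover, there are semialgebraic $C^1$ maps*
$$g^j:\mathbb R^n\times\mathbb R^\xi\to\mathbb R^{4\xi+n+1},\qquad j=0,\dots,n,$$
*affine in the second argument, such that the set-valued maps $Y_j(x)=\{y\mid g^j(x,y)\le0\}$ are locally bounded and the following holds.*

*a) For $x\in X_{j-1}$ we have $Y_j(x)=\{0\}$, and the linearization cone of $g^j\le0$ at $(x,0)$ is $\mathbb R^n\times\{0\}$.*

*b) For $x\in S_j$ we have $Y_j(x)=\{0\}$, and this linearization cone projects onto $C(X,x)$ and contains no vertical vector.*

*c) For $x\in X\setminus X_j$ there is some $y$ with $g^j(x,y)<0$.*

**Proof.** A subspace of $\mathbb R^{n+\xi}$ is described by $n+\xi$ linear equations. It is hence described by $n+\xi+1$ inequalities, namely by requiring each left-hand side to be nonpositive and their sum to be nonnegative. We apply this to a minimal representation (2) of $C(X,a)$, padded by zero coordinates if necessary. For each $a\in X$ we obtain a matrix $W(a)$ with $2\xi+n+1$ rows of norm at most one, and a number $M(a)$, such that
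$$C(X,a)=\{d\mid\exists\,w:\ W(a)(d,w)\le0\},\qquad W(a)(d,w)\le0\ \Rightarrow\ \|w\|\le M(a)\|d\|.\tag{4}$$
The existence of $M(a)$ follows from Lemma 2.2c and the compactness of the unit sphere.

The conditions (4) are semialgebraic, so $W$ and $M$ can be chosen as semialgebraic maps. We choose the sets $X_j$ such that $W$, $M$ and the function $\rho$ from Lemma 3.1 are smooth on each $S_j$.

Fix $j$. Let $\omega\ge0$ be a semialgebraic $C^1$ function with zero set $X_{j-1}$. The manifold $S_j$ is relatively closed in $\Omega=\{\omega>0\}$. It has an open semialgebraic neighborhood $U\subseteq\Omega$ on which the nearest point $a(x)\in S_j$ is unique and depends smoothly on $x$. After shrinking $U$ we have
$$\|x-a(x)\|<\rho(a(x)),\qquad M(a(x))\,\|x-a(x)\|<\omega(x)\qquad\text{for all }x\in U.\tag{5}$$
Let $\psi:\Omega\to[0,1]$ be a semialgebraic $C^1$ function which equals one on $S_j$ and whose support in $\Omega$ lies in $U$. For $S_j=\emptyset$ take $\psi=0$. On $\Omega\times\mathbb R^\xi$ define
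$$\widehat g(x,y)=\psi(x)\Big[W(a(x))\big(x-a(x),y\big)-\|x-a(x)\|^{1+\varepsilon}\mathbf 1\Big]-(1-\psi(x))\mathbf 1,$$
where the first summand is zero outside $U$.

This map is affine in $y$, and its coefficients are semialgebraic $C^1$ functions on $\Omega$. We apply the second fact above to the coefficients and their gradients. For large $\nu$ it follows that $\omega^\nu\widehat g$, extended by zero, is $C^1$ and has derivative zero on $X_{j-1}\times\mathbb R^\xi$. We put
$$g^j(x,y)=\big(\omega(x)^\nu\,\widehat g(x,y),\ \ y-\omega(x)\mathbf 1,\ \ -y-\omega(x)\mathbf 1\big).$$
The last two blocks give local boundedness. They also give a, since $\omega$ and $\nabla\omega$ vanish on $X_{j-1}$.

For $x\in S_j$ we have $\widehat g(x,y)=W(x)(0,y)$, so (4) yields $Y_j(x)=\{0\}$. At $(x,0)$ the whole first block is active and the other two are inactive. Moreover, $\nabla\psi(x)=0$, and the derivative of $a(\cdot)$ at $x$ is the orthogonal projection $\Pi$ onto the tangent space of $S_j$. The linearization cone is therefore
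$$\{(d,w)\mid W(x)(d-\Pi d,w)\le0\}.$$
By (4) it contains no vertical vector and projects onto $\{d\mid d-\Pi d\in C(X,x)\}$. This set equals $C(X,x)$, because the convex cone $C(X,x)$ contains the tangent space of $S_j$. This proves b.

Finally let $x\in X\setminus X_j$. If $\psi(x)=0$, then $y=0$ satisfies c. Otherwise put $a=a(x)\neq x$. Let $d$ be the nearest point to $x-a$ in $C(X,a)$, and choose $y$ with $W(a)(d,y)\le0$. From $\|d\|\le\|x-a\|$, (4) and (5) we obtain $\|y\|<\omega(x)$. Lemma 3.1 gives
$$W(a)(x-a,y)\le W(a)(x-a-d,0)\le\|x-a\|^{1+2\varepsilon}\mathbf 1<\|x-a\|^{1+\varepsilon}\mathbf 1.$$
Hence $g^j(x,y)<0$. $\square$

We can now prove (1).

**Theorem 3.3.** *Let $X\subseteq\mathbb R^n$ be nonempty, closed and semialgebraic. Every exact reformulation of $X$ has size at least $\xi(X)$. If $\xi(X)<\infty$, then $X$ has an exact reformulation of size*
$$(n+1)\,(4\xi(X)+n+1)$$
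*with semialgebraic $C^1$ functions, $(n+1)\xi(X)$ auxiliary variables and one equation, for which $\pi:Z\to X$ is a homeomorphism.*

**Proof.** The lower bound was shown in Section 2. For the upper bound we use Lemma 3.2.

On $X$ each map $Y_j$ has nonempty compact convex values and a closed graph, and it is locally bounded. It is continuous at the points of $X_j$, where its value is a singleton. At $x\in X\setminus X_j$ the solutions of $g^j(x,y)<0$ are dense in $Y_j(x)$ by c, and each of them remains a solution under small changes of $x$. So $Y_j$ is continuous there as well. Consequently the element $y^j(x)$ of least norm in $Y_j(x)$ is a continuous semialgebraic function of $x\in X$.

Let $Z$ be the graph of $(y^0,\dots,y^n)$ over $X$. It is closed and semialgebraic, and $\pi:Z\to X$ is a homeomorphism. Choose a semialgebraic $C^1$ function $h\ge0$ with zero set $Z$. The system
$$g^j(x,y^j)\le0,\ j=0,\dots,n,\qquad h(x,y^0,\dots,y^n)=0$$
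describes $Z$ and has the asserted size. Since $\nabla h=0$ on $Z$, the equation does not affect the linearization cones.

Let $z=(x,y^0,\dots,y^n)\in Z$ with $x\in S_i$. We examine the conditions which the individual blocks impose on $(d,w^0,\dots,w^n)\in L(z)$.

- For $j>i$, Lemma 3.2a gives the condition $w^j=0$.
- For $j=i$, by Lemma 3.2b a suitable $w^i$ exists if and only if $d\in C(X,x)$.
- For $j<i$, choose $\widehat y$ with $g^j(x,\widehat y)<0$. As $g^j(x,\cdot)$ is affine, each active component has a negative derivative along $(0,\widehat y-y^j)$. Hence, for every $d$, a large multiple $w^j$ of $\widehat y-y^j$ satisfies the linearized constraints.

It follows that $\pi L(z)=C(X,x)$, that is, $K(z)=\widehat N(X,x)$. This proves condition a of Definition 2.1.

If $\operatorname{int}\widehat N(X,x)=\emptyset$, then by Lemmas 2.3 and 2.4 both statements in condition b fail for every $f$. Otherwise $C(X,x)$ contains no line, which forces $i=0$. By Lemma 3.2a,b the cone $L(z)$ then contains no vertical vector, and the same two lemmas give condition b. $\square$

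Since $\pi$ is a homeomorphism, this reformulation also preserves local and strict local minimizers for every objective function.

**Remark 3.4.** *For semialgebraic $X$ the number $\xi(X)$ is finite as soon as all regular normal cones are polyhedral. Indeed, the unit generators of the extreme rays of their pointed parts form a semialgebraic family of finite sets. The cardinalities of these sets are uniformly bounded, and they bound the extension complexities.*

**Example 3.5.** *For $X=\{x\in\mathbb R^n\mid |x_1|+\dots+|x_{n-1}|\le x_n\}$ the cone $\widehat N(X,0)$ has $2^{n-1}$ extreme rays. An exact reformulation without auxiliary variables thus needs $2^{n-1}$ inequalities, whereas $\xi(X)\le2(n-1)$. A simple polytope satisfies $\xi(X)\le n$, so it has an exact reformulation of size $O(n^2)$ regardless of its number of facets. The second order cone in $\mathbb R^3$ has no exact reformulation.*

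## 4. Sparsely generated cones of large extension complexity

There is a constant $\eta>0$ with the following property [16]. For every large even $k$ there is a 3-regular graph $(V,E)$ with $|V|=k$ and
$$|\partial U|\ge\eta|U|\qquad\text{for all }U\subseteq V\text{ with }|U|\le k/2,\tag{6}$$
where $\partial U$ is the set of edges with exactly one end in $U$. We fix such a graph, which is necessarily connected, and an integer $N\ge k^{16}$. We put $[N]=\{1,\dots,N\}$ and $t=\lfloor\eta k/10\rfloor$. Throughout this section $k$ exceeds a sufficiently large absolute constant.

We index the coordinates of $\mathbb R^{kN^3}$ by the pairs $(v,\sigma)$ with $v\in V$ and $\sigma\in[N]^{\partial v}$. For an edge labeling $s\in[N]^E$ let $x(s)_{v,\sigma}=1$ if $\sigma$ is the restriction of $s$ to $\partial v$, and $x(s)_{v,\sigma}=0$ otherwise. Thus $\|x(s)\|_0=k$. Let $C_{k,N}$ be the convex cone generated by all $x(s)$.

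For $\zeta\in\{\pm1\}^E$ and $J\subseteq E$ let $\chi_J(\zeta)=\prod_{e\in J}\zeta_e$. Fix a vertex $v_0$, and put $b_U=-1$ if $v_0\in U$ and $b_U=1$ otherwise. Define
$$F(\zeta)=\sum_{v\in V}\frac{1-b_{\{v\}}\chi_{\partial v}(\zeta)}2-1,\qquad D(\zeta)=\sum_{|U|<k/2}b_U\,\chi_{\partial U}(\zeta).$$
The product of the $k$ signs $b_{\{v\}}\chi_{\partial v}(\zeta)$ is $-1$, so $0\le F\le k$. We also have $|D|\le2^k$. We write $\langle D,\varphi\rangle$ for the mean of $D\varphi$ over $\{\pm1\}^E$. This functional is taken from Grigoriev [11].

**Lemma 4.1.** *We have $\langle D,F\rangle=-1$. Moreover, $\langle D,\varphi\rangle\ge0$ holds for every $\varphi\ge0$ which depends on at most $2t$ coordinates.*

**Proof.** By connectedness, $U\mapsto\partial U$ is injective on the sets with $|U|<k/2$. The orthonormality of the $\chi_J$ gives $\langle D,1\rangle=1$ and $\langle D,b_{\{v\}}\chi_{\partial v}\rangle=1$. Hence $\langle D,F\rangle=-1$.

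Let $|J|\le2t$. Averaging $D$ over the coordinates outside $J$ leaves the sum over
$$\mathcal U=\{U\mid |U|<k/2,\ \partial U\subseteq J\}.$$
By (6) each $U\in\mathcal U$ has at most $k/5$ elements, so $\mathcal U$ is a group under symmetric difference. For fixed $\zeta$ the map $U\mapsto b_U\chi_{\partial U}(\zeta)$ is a homomorphism from $\mathcal U$ to $\{\pm1\}$. Its sum is $0$ or $|\mathcal U|$, and thus nonnegative. $\square$

A *table* is a vector $\tau\in\{\pm1\}^{E\times[N]}$, and we put $\tau(s)=(\tau_{e,s_e})_{e\in E}$. In the sequel $s$ and $\tau$ are independent and uniformly distributed. Then $\tau(s)$ is uniformly distributed on $\{\pm1\}^E$.

For a function $\phi$ on a cube $\{\pm1\}^M$ with Fourier coefficients $\widehat\phi(H)$ and for $R\ge1$, the hypercontractive inequality [17, Ch. 9] states
$$\sum_H R^{-|H|}\,\widehat\phi(H)^2\le\|\phi\|_{1+1/R}^2.\tag{7}$$
The next proof combines the partition from [10] with the truncation argument from [9].

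**Lemma 4.2.** *For every set $\mathcal S$ of labelings and every set $\mathcal T$ of tables,*
$$\mathbb E\big[1_{\mathcal S}(s)\,1_{\mathcal T}(\tau)\,D(\tau(s))\big]\ge-3\cdot2^kN^{-t/8}.$$

**Proof.** We first remove pieces from $\mathcal S$, as long as the remaining set $\mathcal S'$ has probability greater than $N^{-t/2}$. Choose an inclusion-maximal $I\subseteq E$ for which some $\sigma\in[N]^I$ satisfies $\mathbb P(s_I=\sigma\mid\mathcal S')\ge N^{-|I|/2}$. Such an $I$ exists since the empty set qualifies. Remove the piece $\mathcal S_1=\{s\in\mathcal S'\mid s_I=\sigma\}$.

From $N^{-t/2}N^{-|I|/2}<\mathbb P(\mathcal S_1)\le N^{-|I|}$ we obtain $|I|<t$. The maximality of $I$ implies
$$\mathbb P(s_J=\sigma'\mid\mathcal S_1)\le N^{-|J|/2}\qquad\text{for all }J\subseteq E\setminus I,\ \sigma'\in[N]^J.\tag{8}$$

For each piece we divide $\mathcal T$ into at most $2^t$ classes according to the value $a=(\tau_{e,\sigma_e})_{e\in I}$. We discard the classes of probability less than $N^{-t}$, as well as the final remainder of $\mathcal S$. The discarded pairs $(s,\tau)$ have total probability at most $2^tN^{-t}+N^{-t/2}\le2N^{-t/2}$. They therefore contribute at least $-2\cdot2^kN^{-t/8}$ to the expectation. It remains to show that the conditional mean of $D(\tau(s))$ on each remaining product $\mathcal S_1\times\mathcal T_1$ is at least $-2^kN^{-t/8}$.

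On such a product, the density of $\tau(s)$ with respect to the uniform distribution is
$$\varphi=\varphi_0\Big(1+\sum_{\emptyset\ne J\subseteq E\setminus I}\mu_J\chi_J\Big),\qquad \varphi_0(\zeta)=2^{|I|}\,1_{\{\zeta_I=a\}},$$
where $\mu_J$ is the conditional mean of $\chi_J(\tau(s))$. The conditional mean of $D(\tau(s))$ is $\langle D,\varphi\rangle$.

Put $\phi=1_{\mathcal T_1}/\mathbb P(\mathcal T_1)$ and $R=t\log_2N$. The right-hand side of (7) then equals $\mathbb P(\mathcal T_1)^{-2/(R+1)}\le4$. We have
$$\mu_J=\sum_{\sigma'\in[N]^J}\mathbb P(s_J=\sigma'\mid\mathcal S_1)\ \widehat\phi\big(\{(e,\sigma'_e)\mid e\in J\}\big).$$
The Cauchy-Schwarz inequality, (7) and (8) give $|\mu_J|\le2(RN^{-1/2})^{|J|/2}$. Since $N\ge k^{16}$ and $k$ is large, we have $|E|^2R\le N^{1/4}$. Hence
$$\sum_{|J|=j}|\mu_J|\le2\,|E|^j(RN^{-1/2})^{j/2}\le2N^{-j/8}.$$
With $N^{-1/8}\le1/3$ this yields $\sum_J|\mu_J|\le1$ and $\sum_{|J|>t}|\mu_J|\le N^{-t/8}$.

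For $|J|\le t$, Lemma 4.1 applied to $\varphi_0(1\pm\chi_J)$ shows $|\langle D,\varphi_0\chi_J\rangle|\le\langle D,\varphi_0\rangle$. For every $J$ we have $|\langle D,\varphi_0\chi_J\rangle|\le2^k$. Altogether,
$$\langle D,\varphi\rangle\ge\langle D,\varphi_0\rangle\Big(1-\sum_{|J|\le t}|\mu_J|\Big)-2^k\sum_{|J|>t}|\mu_J|\ge-2^kN^{-t/8}.\qquad\square$$

**Proposition 4.3.** *There is an absolute constant $\gamma_0>0$ such that $\operatorname{xc}(C_{k,N})\ge N^{\gamma_0k}$ holds for all sufficiently large even $k$ and all $N\ge k^{16}$.*

**Proof.** For each table $\tau$ define $c(\tau)\in\mathbb R^{kN^3}$ by
$$c(\tau)_{v,\sigma}=\frac12\Big(1-b_{\{v\}}\prod_{e\in\partial v}\tau_{e,\sigma_e}\Big)-\frac1k.$$
Then $c(\tau)^\intercal x(s)=F(\tau(s))\ge0$, so $-c(\tau)\in C_{k,N}^\circ$. With $p=\operatorname{xc}(C_{k,N})$, Lemma 2.2b provides nonnegative functions $\lambda_i,w_i$ with
$$F(\tau(s))=\sum_{i=1}^p\lambda_i(\tau)\,w_i(s).$$
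Each summand can be written as
$$\lambda_i(\tau)w_i(s)=\int_0^{\max\lambda_i}\!\!\int_0^{\max w_i}1_{\{\lambda_i(\tau)>\theta\}}\,1_{\{w_i(s)>\theta'\}}\,d\theta'\,d\theta,$$
and $F\le k$ implies $\max\lambda_i\cdot\max w_i\le k$. Lemmas 4.1 and 4.2 now give
$$-1=\mathbb E\big[F(\tau(s))D(\tau(s))\big]\ge-3pk2^kN^{-t/8}.$$
For large $k$ we have $t\ge\eta k/20$ and $3k2^k\le k^t\le N^{t/16}$. Therefore $p\ge N^{t/16}\ge N^{\eta k/320}$. $\square$

## 5. Application to cardinality-constrained linear programs

From now on $X\neq\emptyset$ is the feasible set of a problem $CCLP$, and $r$ is the total number of rows of $A$ and $B$. We denote by $\overline X$ the polyhedron which results from dropping the cardinality constraint.

As a finite union of polyhedra, $X$ coincides near each of its points $x$ with $x+T(X,x)$. For linear $f$, the stationary points are therefore the local minimizers, and the sharp local minimizers are the strict ones. An exact reformulation thus characterizes the local minimizers of $CCLP$ by KKT points and its strict local minimizers by strong KKT points, as desired in [1].

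**Lemma 5.1.** *We have $\xi(X)\le(n+r)(n+1)^{\min\{\kappa,r+1\}}$.*

**Proof.** Let $x\in X$ have support $S$. Then $T(X,x)$ is the union of the cones
$$T_J=\{d\in T(\overline X,x)\mid d_i=0\text{ for all }i\notin S\cup J\}$$
over the sets $J$ with $J\cap S=\emptyset$ and $|J|\le\kappa-|S|$. Each $T_J$ is described by equations and at most $n+r$ inequalities.

Let $d\in T_J$. Consider the cone of all $d'$ which satisfy the linearized active rows of $A$ and $B$ and whose entries are zero or have the same sign as those of $d$. This cone is pointed, contains $d$, and lies in $T_J$. Each of its extreme rays satisfies $n-1$ linearly independent constraints with equality, and at most $r$ of them come from $A$ and $B$. So each extreme ray has at most $r+1$ nonzero entries.

Consequently $C(X,x)$ is the sum of those cones $T_J$ for which also $|J|\le r+1$. There are at most $(n+1)^{\min\{\kappa,r+1\}}$ of them. The subadditivity of $\operatorname{xc}$ and Lemma 2.2a complete the proof. $\square$

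For bounded $X$ there is also an explicit exact reformulation. Like $RCCLP$, it only uses linear constraints and vanishing products, and it satisfies the GCQ itself.

Intersect $\overline X$ with the closed orthants of all coordinate subspaces of dimension at most $\kappa$. The nonempty faces of these polytopes form a polytopal complex $\mathcal Q$ with union $X$. For each $Q\in\mathcal Q$ choose a relative interior point $x_Q$, and consider the system
$$x=\sum_{Q\in\mathcal Q}y_Qx_Q,\quad \mathbf 1^\intercal y=1,\quad y\ge0,\quad y_Qy_{Q'}=0\ \text{ if }Q\not\subseteq Q'\text{ and }Q'\not\subseteq Q.\tag{9}$$

**Proposition 5.2.** *For bounded $X$, the system (9) is an exact reformulation of size at most $(2n+r+1)^{2\kappa}$ which satisfies the GCQ everywhere.*

**Proof.** A cell $Q$ is determined by one of at most $(2n+1)^\kappa$ sign patterns and by at most $\kappa$ tight inequalities of $\overline X$. This gives the size bound.

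The supports of the feasible $y$ are the chains in $\mathcal Q$. So $y$ is the vector of barycentric coordinates of $x$ in a barycentric subdivision of $\mathcal Q$, and $\pi:Z\to X$ is a homeomorphism. Both sets are finite unions of polyhedra, so $\pi$ maps $T(Z,z)$ bijectively onto $T(X,x)$.

Let $z=(x,y)\in Z$ and $(d,w)\in L(z)$, and fix $Q_0$ with $y_{Q_0}>0$. With the unit vectors $e_Q$ we have $w=\sum_Qw_Q(e_Q-e_{Q_0})$. The linearized products force $w_Q=0$ unless $Q$ and the support of $y$ form a chain. Moreover, $y_Q=0$ implies $w_Q\ge0$. Hence each summand, together with its $x$-component, is a feasible direction. This shows $L(z)=\operatorname{conv}T(Z,z)$, which gives the GCQ and $K(z)=\widehat N(X,x)$.

If $x$ is a sharp local minimizer, then $\nabla f(x)^\intercal d>0$ holds on $T(Z,z)\setminus\{0\}$ and hence on $L(z)\setminus\{0\}$. So $z$ is a strong KKT point. The converse follows from Lemmas 2.3 and 2.4b. $\square$

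The following main result of this section shows that the exponent in Lemma 5.1 has the correct order.

**Theorem 5.3.** *There are absolute constants $\gamma>0$ and $k_0$ with the following properties.*

*a) The feasible set of every feasible problem $CCLP$ has an exact reformulation of size at most $5(n+r)(n+1)^{\min\{\kappa,r+1\}+1}$.*

*b) Let $\kappa\le n/2$ and $k_0\le\min\{\kappa,r\}\le n^{1/50}$. Then there is a problem $CCLP$ with $n$ variables, cardinality bound $\kappa$, variable bounds in $\{0,1\}$, and at most $r$ linear equations, which has a feasible point $\bar x$ with*
$$\operatorname{int}\widehat N(X,\bar x)\neq\emptyset\qquad\text{and}\qquad\operatorname{xc}(\widehat N(X,\bar x))\ge n^{\gamma\min\{\kappa,r\}}.$$
*The equations have integer coefficients of absolute value at most $n$, and there are no further constraints. Every exact reformulation of this set $X$ has size at least $n^{\gamma\min\{\kappa,r\}}$.*

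**Proof.** Part a follows from Theorem 3.3 and Lemma 5.1.

For part b let $k$ be the largest even integer with $k\le\frac25\min\{\kappa,r\}$, and let $N=\lfloor(n/(2k))^{1/3}\rfloor$. For large $k_0$ we have
$$k\ge\tfrac13\min\{\kappa,r\},\qquad N\ge k^{16},\qquad N\ge n^{1/4}.$$
We use the $kN^3\le n/2$ variables $x_{v,\sigma}\in[0,1]$ from Section 4. Of the remaining variables, $\kappa-k$ are fixed to one and all others to zero by their bounds. We impose the $k-1+3k/2\le r$ equations
$$\sum_\sigma x_{v,\sigma}=\sum_\sigma x_{v_0,\sigma}\quad(v\neq v_0),\qquad\sum_\sigma\sigma_e\,x_{v,\sigma}=\sum_\sigma\sigma_e\,x_{v',\sigma}\quad(e=\{v,v'\}\in E).\tag{10}$$

At a feasible point at most $k$ of the variables $x_{v,\sigma}$ are nonzero. Suppose that one of them is. The first group of equations then forces exactly one nonzero variable for each vertex, and these variables have a common value. The second group says that the two ends of each edge assign it the same label. Conversely, every $x(s)$ satisfies (10).

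Apart from the fixed coordinates, $X$ is therefore the union of the segments $[0,x(s)]$, $s\in[N]^E$. At their common endpoint $\bar x$ we obtain $C(X,\bar x)=C_{k,N}\times\{0\}$. This cone is pointed, so its polar has nonempty interior. Proposition 4.3 and Lemma 2.2a give the bound with $\gamma=\gamma_0/12$, and Theorem 3.3 gives the last assertion. $\square$

Reformulations which satisfy a constraint qualification and fall below this bound inherit the defects seen in Example 1.2.

**Corollary 5.4.** *Let $X$ and $\bar x$ be as in Theorem 5.3b. Consider a reformulation of size less than $n^{\gamma\min\{\kappa,r\}}$ which satisfies the GCQ, or merely the projected GCQ, at all points above $\bar x$.*

*a) For each $\bar z\in Z$ above $\bar x$ there is a nonempty open set of vectors $c$ for which $\bar z$ is a KKT point while $\bar x$ is not a local minimizer of $CCLP$. If $Z$ is a finite union of polyhedra, then $\bar z$ is a local minimizer of $RP$ for these $c$.*

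*b) For some $c$, the projections of the strong KKT points do not coincide with the strict local minimizers of $CCLP$.*

**Proof.** Part a is Theorem 2.5a,c. For part b choose $-c\in\operatorname{int}\widehat N(X,\bar x)$, so that $\bar x$ is a strict local minimizer. If no point above $\bar x$ is a strong KKT point, this $c$ proves the assertion. Otherwise Theorem 2.5b provides a vector $c$ with a spurious strong KKT point. $\square$

If $\kappa$ and $r$ are unrestricted, known lower bounds for $0/1$-polytopes can be transferred, also to second order conditions. For $C^2$ functions $g,h$ and linear $f$, call $z$ a *second order point* if it has KKT multipliers for which the Hessian of the Lagrangian is positive semidefinite on the common kernel of the active constraint gradients. Under the linear independence constraint qualification every local minimizer is a second order point.

**Proposition 5.5.** *For each of the following statements there are infinitely many $n$ and problems $CCLP$ in $n$ variables, with $0\in X$, for which it holds.*

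*a) We have $\operatorname{xc}(\widehat N(X,0))\ge2^{\Omega(n/\log n)}$, and every exact reformulation has at least this size.*

*b) Suppose that, in a $C^2$ reformulation, some point $\bar z$ above $0$ is a second order point for precisely those $c$ for which $0$ is a local minimizer of $CCLP$. Then $n+m+p\ge2^{\Omega(n^{1/13})}$.*

**Proof.** Let $Y=\{a\in\{0,1\}^M\mid Ga\le\delta\}$ be nonempty. In the $n=2M+1$ variables $x=(a,a',\theta)$ consider the constraints
$$0\le x\le\mathbf 1,\qquad a+a'=\theta\mathbf 1,\qquad Ga\le\theta\delta,\qquad\|x\|_0\le M+1.$$
For $\theta>0$ exactly one of $a_i,a_i'$ is nonzero for each $i$. Thus $X$ is the union of the segments from $0$ to the points $(a,\mathbf 1-a,1)$, $a\in Y$. The slice $\theta=1$ of $C(X,0)$ projects onto $\operatorname{conv}Y$.

By [18] there are graphs on $M$ vertices whose stable set polytopes have extension complexity $2^{\Omega(M/\log M)}$. This proves a.

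In b, the assumption represents $\widehat N(X,0)$ as a projection of the solution set of linear equations and one homogeneous linear matrix inequality in the multipliers. The order of this inequality is at most $n+m+p$. After restriction to the span of its solution set and to the largest range of its feasible matrices, it is strictly feasible. Conic duality then represents the polar cone $C(X,0)$, and hence $\operatorname{conv}Y$, by a linear matrix inequality of no larger order.

Now take for $\operatorname{conv}Y$ the correlation polytope on $M'$ bits. It has $M=M'(M'+1)/2$ coordinates, and its vertices are the $0/1$ solutions of the usual linearization inequalities for products. By [19] each of its semidefinite extended formulations has order $2^{\Omega(M'^{\,2/13})}$. This proves b. $\square$

The same argument transfers other lower bounds for $0/1$-polytopes. We refer to [20] for recent work on such bounds.

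## 6. Final remarks

Theorem 3.3 counts constraints and variables, but it does not bound the cost of constructing or evaluating the defining functions. Its reformulation satisfies the projected GCQ, and in general we do not know whether the GCQ itself can be achieved at a comparable size. For problems $CCLP$ with a fixed number $r$ of rows, Theorem 5.3a shows that polynomial size suffices, and an explicit reformulation of this size would be useful.

Our lower bounds concern reformulations which leave the objective function unchanged. They also use the projected GCQ, which is part of exactness. They do not cover schemes in which different objective functions are certified at different points above $\bar x$, with the constraint qualification failing at each of them. Finally, the constants $\gamma$ and $1/50$ in Theorem 5.3 have not been optimized, and we have not determined the best factor in the exponent.
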